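# Constant-Factor Approximations for Age of Information Diffusion on Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viral marketing platform selects one user every Δ time slots, for k rounds, to spread its newest promotion through a connected undirected network of n users with unit link delays. Li and Duan asked how to choose these seeds so as to minimize the peak or the average age of information (AoI) over a horizon T, starting from a common age A₀. On general networks, their approximation guarantees grow with the diameter. We give deterministic polynomial-time algorithms with constant guarantees for both objectives. For the average AoI, the ratio is min{2 + 4A₀/T, 6} on every instance. It falls below 1.86 when T = kΔ and k is at least a large constant times n(n + A₀). For the peak AoI, the ratio is below 3 on every instance and below 2 on trees. For long horizons it approaches 2.314, up to an additive boundary term. Unless P = NP, neither objective has an approximation scheme. The bound 2 + 4A₀/T also holds on strongly connected directed networks, where any constant ratio below 2 is NP-hard.

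**Index Terms.** Age of information, social network, multi-stage seeding, approximation algorithms, hardness of approximation.

## I. Introduction

A promotion loses value as it ages, so a platform that relies on word of mouth must keep injecting new ones. Li and Duan [1] modeled this as multi-stage seeding. Each round starts a new promotion at one user, promotions travel along social links, and newer ones replace older ones. The platform minimizes either the peak or the average AoI of its users.

Li and Duan showed that both problems are NP-hard. For the peak AoI, they give a ratio below 2 on lines and a ratio of order $\sqrt{\mathrm{diam}(G)}$ in general [1, Theorems IV.4 and IV.7]. For the average AoI with $k=T/\Delta$, their guarantee is at least $\beta(1+A_0/T)$, where $\beta$ is the largest distance from a chosen seed to a user [1, Theorem V.4]. This $\beta$ is at least half the diameter. We know of no later improvement for either problem.

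In wireless AoI scheduling, stationary randomized policies are within a factor 2 of the optimal long-run average. See Kadota et al. [2] for broadcast networks and Tripathi and Modiano [3] for correlated sources. Independent sampling is our starting point too. Here, however, a seed reaches different users after different delays, the horizon is finite, seeding may stop early, and the initial age may dominate the objective.

The first promotion that each user receives is the subject of two other lines of work. Graph burning minimizes the time until everyone is reached. It has a 3-approximation [4], a 2-approximation on trees [5], and a 2.314-approximation [6], [7]. Vertex delays are treated in [8]. Min-sum set cover minimizes the average time until an element is covered. Its approximation threshold is 4 [9], which Bansal et al. [10] attain by smoothing an LP solution over time. We borrow ideas from both lines, as indicated below. Neither problem requires users to be reached repeatedly.

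Our contributions are as follows. All algorithms are deterministic and run in polynomial time.

- *Constant Approximation for the Average AoI.* We obtain the ratio $\min\{2+4A_0/T,\,6\}$ on every instance, and the ratio 4 when $k\ge n^2$ (Theorem V.4).
- *A Ratio Below Two for Long Campaigns.* When $T=kΔ$, we obtain the ratio $8/(5-\ln 2)+O(n(n+A_0)/k)$ for the average AoI, where $8/(5-\ln 2)<1.858$ (Theorem V.6).
- *Constant Approximation for the Peak AoI.* We obtain a ratio below 3 on every instance and extend the bound of 2 from lines to trees (Theorem IV.1). For horizons much longer than the optimal peak, the ratio approaches 2.314, up to an additive term from the two ends of the horizon (Theorem IV.2).
- *Hardness of Approximation.* Ratios below $5/3$ for the peak and below $1.145$ for the average are NP-hard. On strongly connected directed networks, our average AoI bounds $2+4A_0/T$ and 4 (for $k\ge n^2$) remain valid, and the constants 2 and 4 are optimal unless P = NP (Theorem III.2).

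Section II states the model. Section III gives formulas for the objectives and the hardness results. Sections IV and V treat the peak and the average AoI.

## II. System Model and Problem Statement

We use the slotted model of [1]. The network $G=(V,E)$ is connected and undirected, has $n\ge2$ nodes, and each link takes one slot to cross. Directed networks appear only where explicitly mentioned and are then strongly connected. The parameters $k,\Delta,T,A_0$ are positive integers with $T\ge(k-1)\Delta+1$.

| Notation | Meaning |
|---|---|
| $K=k-1$ | Index of the last seed |
| $L=T-K\Delta\ge1$ | Age of the last promotion at time $T$ |
| $\delta(u,v)=1+\mathrm{dist}(u,v)$ | Age of a promotion from $u$ on reaching $v$ |
| $B(v,\rho)$ | The ball $\{u:\delta(u,v)\le\rho\}$ |
| $y_+$ | $\max\{y,0\}$ |

Note that $1\le\delta\le n$ and that $\delta$ satisfies the triangle inequality. For a vector $x$ on $V$, we write $x(B)=\sum_{u\in B}x(u)$.

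A schedule is a sequence $(s_0,\dots,s_K)$ of nodes, with repetitions allowed. Seed $s_j$ receives promotion $j$, with age 1, at time $j\Delta+1$. Thus the AoI of $v$ at time $t$ is $A(v,t)=t-i\Delta$, where $i$ is the largest index with $i\Delta+\delta(s_i,v)\le t$. If there is no such index, then $A(v,t)=A_0+t$.

**Objective 1.** Minimize $A^{\rm peak}=\max_v\sup_{0\le t\le T}A(v,t)$.

**Objective 2.** Minimize $A^{\rm avg}=\frac1{nT}\sum_v\int_0^TA(v,t)\,dt$.

Polynomial time means polynomial in $n$, $k$ and the bit lengths of the other parameters. The case $k=1$ is solved by enumeration, so we assume $K\ge1$.

## III. AoI Tracing and Hardness of Approximation

### A. Closed-Form Characterization of the Two Objectives

For $0\le\sigma\le T$, define

$$w(\sigma,v)=\min\Big\{T-\sigma,\ \min_{i:\,i\Delta\ge\sigma}\big(i\Delta-\sigma+\delta(s_i,v)\big)\Big\},\qquad W_j(v)=w(j\Delta,v).$$

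Then $j\Delta+W_j(v)$ is the first time that $v$ holds promotion $j$ or a newer one, capped at $T$. For $0\le j\le K$ we have $1\le W_j(v)\le n$.

On $((j-1)\Delta,j\Delta]$ we have $w(\sigma,v)=j\Delta-\sigma+W_j(v)$, and beyond $K\Delta$ we have $w(\sigma,v)=T-\sigma$. Hence

$$J(v):=\int_0^Tw(\sigma,v)\,d\sigma=\frac{L^2}2+\sum_{j=1}^K\Big(\Delta W_j(v)+\frac{\Delta^2}2\Big)\le\frac{T^2}2.\tag{1}$$

The following formulas are counterparts of [1, Theorems III.6 and III.7]. They also cover promotions that are still in transit at time $T$.

**Lemma III.1.** *Every schedule satisfies*

$$nT\,A^{\rm avg}=\sum_v\big(A_0W_0(v)+J(v)\big),\tag{2}$$

$$A^{\rm peak}=\max_v\max\Big\{A_0+W_0(v),\ \max_{1\le j\le K}\big(\Delta+W_j(v)\big),\ L\Big\}.\tag{3}$$

*Proof.* Call $t-A(v,t)$ the stamp of $v$. Then $A(v,t)$ is the measure of those $\sigma\in(-A_0,t]$ that exceed the stamp. For $t<T$, a value $\sigma\le0$ does so exactly when $t<W_0(v)$. A value $\sigma>0$ does so exactly when $t<\sigma+w(\sigma,v)$. Integrating first over $t\ge\sigma_+$ gives (2).

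Before time $j\Delta+W_j(v)$, the stamp is at most $(j-1)\Delta$ if $j\ge1$, and it is $-A_0$ if $j=0$. Also $A(v,T)\ge L$. This gives "$\ge$" in (3). Conversely, if $v$ holds promotion $j-1<K$ at time $t$, then $t\le j\Delta+W_j(v)$. If it holds none, then $t\le W_0(v)$. If it holds promotion $K$, its age is at most $L$. ∎

### B. Hardness for Peak and Average AoI Minimization

**Theorem III.2.** *Unless P = NP, no polynomial-time algorithm achieves a constant ratio*

1. *below $5/3$ for the peak AoI;*
2. *below $2(3-e^{-2})/5=1.1458\ldots$ for the average AoI;*
3. *below 2 for the average AoI on directed networks;*
4. *below 4 for the average AoI on directed networks with unrestricted $A_0$.*

*All four statements hold even when $T=k\Delta$ and $k\ge n^3$. The first three hold with $A_0=\Delta=1$.*

The proof is in the Appendix.

## IV. Peak AoI Minimization Algorithms

In this section $P$ denotes the optimal peak AoI. By (3), $P\ge L$, and $P$ is one of at most $2n+1$ known values. An algorithm can therefore try each value and keep its best schedule.

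### A. Approximation Analysis for Arbitrary Horizons

The $h$-center problem asks for $h$ nodes minimizing the largest distance from a node to its nearest chosen node. It has a polynomial-time $c$-approximation with $c=2$ in general [11] and $c=1$ on trees [12]. Our first algorithm is a cyclic version of the covering approach to burning in [4], [5].

**Algorithm 1 (Cyclic Centers).** For each $h\le\min\{k,n\}$, compute $h$ such centers and seed them in round-robin order. Return the best schedule.

**Theorem IV.1.** *Algorithm 1 has peak AoI less than $3P$ on every instance, and less than $2P$ on trees.*

*Proof.* Put $Q_0=P-A_0$ and $Q_j=P-\Delta$ for $j\ge1$. Call $j$ *active* if $Q_j<T-j\Delta$. An inactive index contributes at most $P$ to (3) under every schedule. So assume that some index is active, and let $Q$ be the least $Q_j$ over active indices.

At an index $j$ attaining $Q$, an optimal schedule gives every $v$ some $i\ge j$ with $(i-j)\Delta+\delta(s_i,v)\le Q$. Thus some $h\le\min\{k,n\}$ nodes, with $(h-1)\Delta\le Q-1$, cover $V$ within distance $Q-1$. Consider our schedule for this $h$, and any active $j$.

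If $j+h-1\le K$, then
$$W_j(v)\le(h-1)\Delta+1+c(Q-1)\le(c+1)Q_j.$$
The corresponding term of (3) is at most $P+cQ_j<(c+1)P$. Otherwise $j\ge1$, and $W_j(v)\le T-j\Delta$ gives $\Delta+W_j(v)\le L+(h-1)\Delta<2P$. ∎

### B. Analysis Extension to Long Horizons

A center that serves distant users should be seeded more often than one that serves only nearby users. The next algorithm chooses radii and periods together. Its constant comes from the integral used for burning in [6, Lemma 2.1].

**Theorem IV.2.** *For each fixed integer $M\ge6$, there is a polynomial-time algorithm which, whenever $T\ge MP$, achieves*
$$A^{\rm peak}\le(2.314+9/M)P+\max\{A_0,L\}.$$

*Proof.* Put $\varepsilon=1/M$ and $\alpha=2.314$. If $\Delta\ge\varepsilon^2P$, each condition $\max_vW_j(v)\le Q_j$ involves at most $M^2+1$ consecutive seeds. Dynamic programming over such tuples finds an optimal schedule in time $k\,n^{O(M^2)}$. Now assume $\Delta<\varepsilon^2P$.

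**Step 1 (rates).** Find $x\ge0$ satisfying the linear constraints

$$x(V)\le\frac{1+2\varepsilon}\Delta,\qquad\sum_ux(u)\big(P-\delta(u,v)\big)_+\ge1\quad(v\in V).\tag{4}$$

To see that (4) is feasible, take an optimal schedule. At every $t\in(P,T]$, node $v$ holds a promotion of age at most $P$. So the intervals $[i\Delta+\delta(s_i,v),\,i\Delta+P]$ cover $(P,T]$. Let $x(u)$ be the number of occurrences of $u$ divided by $T-P$. The covering constraints follow, and
$$\Delta x(V)\le\frac{T+\Delta}{T-P}\le\frac{1+\varepsilon^3}{1-\varepsilon}\le1+2\varepsilon.$$

**Step 2 (radii).** By (4), $\int_0^Px(B(v,\rho))\,d\rho\ge1$. On the other hand,
$$\int_0^P\frac{d\rho}{\alpha P-2\rho}=\frac12\ln\frac\alpha{\alpha-2}<1.$$
So some $\rho\in(0,P]$ has $x(B(v,\rho))\ge1/(\alpha P-2\rho)$. Rounding up gives $\rho_v\in\{\varepsilon P,2\varepsilon P,\dots,P\}$ with
$$x(B(v,\rho_v))\ge\frac{1+2\varepsilon}{p(\rho_v)},\qquad p(\rho):=(1+2\varepsilon)\big((\alpha+2\varepsilon)P-2\rho\big).$$

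**Step 3 (centers).** Scan the nodes by nonincreasing $\rho_v$. Make $v$ a center if $B(v,\rho_v)$ is disjoint from the balls of earlier centers. Every $v$ then has a center $c$ with $\delta(c,v)\le2\rho_c$. By disjointness, $\sum_c1/p(\rho_c)\le1/\Delta$.

**Step 4 (schedule).** If $n_\rho>0$ centers have radius $\rho$, create events at the times $l\,p(\rho)/n_\rho$ for $l=1,2,\dots$, labeled cyclically by these centers. Sort all events by time and use their labels as $s_0,s_1,\dots$, stopping at $s_K$.

There are at most $M$ radii, so a closed interval of length $y$ contains at most $y/\Delta+M$ events. Fix $v$, its center $c$, and an index $j$. Let $i\ge j$ be the next position of $c$ in the infinite sorted list. The events at positions $j,\dots,i$ lie in an interval of length $p(\rho_c)$. Since $M\Delta<\varepsilon P$,
$$(i-j+1)\Delta+2\rho_c\le p(\rho_c)+2\rho_c+\varepsilon P\le(\alpha+9\varepsilon)P.$$
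If $i\le K$, the left side bounds $\Delta+W_j(v)$. If $i>K$, then $\Delta+W_j(v)\le(i-j+1)\Delta+L$. For $j=0$ the second case cannot occur, because $K\Delta=T-L\ge5P>(\alpha+9\varepsilon)P$. Now apply (3). ∎

## V. Average AoI Minimization Algorithms

By (2), the objective consists of a first-arrival cost $A_0W_0$ and a recurring cost $J$. We bound each with its own linear program and then combine the two solutions. Starred quantities refer to an optimal schedule.

A *fractional schedule* $x$ assigns a probability vector $x_i$ on $V$ to each round $i\ge1$. For costs $c(i,u)$ and a cap $N$, define

$$\mathrm{val}(x;c,N)=\min\Big\{\sum_{i,u}z_{iu}c(i,u)+\Big(1-\sum_{i,u}z_{iu}\Big)N:\ 0\le z_{iu}\le x_i(u),\ \sum_{i,u}z_{iu}\le1\Big\}.\tag{5}$$

For an ordinary schedule this equals $\min\{N,\min_ic(i,s_i)\}$. Minimizing a sum of such terms over $x$ is a linear program.

### A. Two-Sided Bounds on the Recurring Cost

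For $1\le j\le K$, let $\hat W_j(v)$ be (5) restricted to rounds $i\ge j$, with $c(i,u)=(i-j)\Delta+\delta(u,v)$ and $N=T-j\Delta$. Define $\hat J(v)$ by substituting $\hat W_j$ for $W_j$ in (1). Choose $x$ to minimize $\sum_v\hat J(v)$, so that $\sum_v\hat J(v)\le\sum_vJ^*(v)$. Put $\bar x=\frac1K\sum_{i=1}^Kx_i$.

For a fixed node $v$, write $\delta_u=\delta(u,v)$ and
$$g(y)=\sum_u\bar x(u)(y-\delta_u)_+.$$
The function $g$ is convex, nondecreasing and 1-Lipschitz, with $g(0)=0$.

**Lemma V.1.** *For every $a>0$,*
$$\hat J(v)\ge\frac{L^2}2+aK\Delta-\frac{(a-L)_+^2}2-\frac K2\sum_u\bar x(u)(a-\delta_u)_+^2.$$

*Proof.* Let $\sigma\in((j-1)\Delta,j\Delta]$. By (5), $j\Delta-\sigma+\hat W_j(v)$ is a convex combination of $T-\sigma$ and the numbers $i\Delta-\sigma+\delta_u$ for $i\ge j$. The latter have weights at most $x_i(u)$. The combination is therefore at least
$$\min\{a,T-\sigma\}-\sum_{i:\,i\Delta\ge\sigma}\sum_ux_i(u)\big(a-\delta_u-(i\Delta-\sigma)\big)_+.$$
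Integrate over $0<\sigma\le K\Delta$. The combination integrates to $\hat J(v)-L^2/2$. The first term above gives at least $aK\Delta-(a-L)_+^2/2$. Each pair $(i,u)$ subtracts at most $x_i(u)(a-\delta_u)_+^2/2$. ∎

**Lemma V.2.** *Let $0<q\le1$. If $s_1,\dots,s_K$ are independent and $\Pr(s_j=u)\ge q\bar x(u)$ for all $j,u$, then $\mathbb EJ(v)\le(2/q)\hat J(v)$.*

*Proof.* Let $a_q$ be the least positive root of
$$Kq\,g(a)+(a-L)_+=K\Delta,\tag{6}$$
and put $\Psi(a)=aK\Delta+L\max\{a,L\}$. Apply Lemma V.1 at $a=a_1$, using $(a-\delta_u)_+^2\le a(a-\delta_u)_+$ and (6). This gives $\hat J(v)\ge\Psi(a_1)/2$. By convexity, $qg(a_1/q)\ge g(a_1)$. Hence $a_q\le a_1/q$ and $\Psi(a_q)\le\Psi(a_1)/q$. It remains to prove $\mathbb EJ(v)\le\Psi(a_q)$.

We trace the schedule backward. Put $Y_K=L$ and $Y_{j-1}=\Delta+W_j(v)$ for $1\le j\le K$. Then
$$W_j(v)=\min\{Y_j,\delta_{s_j}\}=Y_j-(Y_j-\delta_{s_j})_+,$$
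and $Y_j$ is independent of $s_j$. Thus $\mathbb EY_{j-1}\le\Delta+\mathbb EY_j-q\,\mathbb Eg(Y_j)$.

For any $a>0$, let $\gamma\in[qg(a)/a,\,1]$ be the right derivative of $qg$ at $a$, and put $e_i=\mathbb EY_{K-i}-a$. The tangent inequality at $a$ and (1) give

$$e_0=L-a,\qquad e_{i+1}\le(1-\gamma)e_i+\Delta-qg(a),\tag{7}$$

$$\mathbb EJ(v)=\frac{L^2}2+aK\Delta-\frac{K\Delta^2}2+\Delta\sum_{i=1}^Ke_i.\tag{8}$$

Now take $a=a_q$.

**Case 1** ($a\le L$). Here $qg(a)=\Delta$, so $\gamma\ge\Delta/a$. By (7), $\Delta\sum_{i\ge1}e_i\le\Delta(L-a)/\gamma\le a(L-a)\le L^2/4$. So (8) is at most $\Psi(a)$.

**Case 2** ($L<a<T/2$). Put $f=a-L<K\Delta/2$. By (6), $\Delta-qg(a)=f/K$. Hence
$$e_i\le-f(1-\gamma)^i+\frac fK\sum_{l=0}^{K-1}(1-\gamma)^l\qquad(1\le i\le K).$$
Summing gives $\sum_{i=1}^Ke_i\le f\big(1-(1-\gamma)^K\big)\le K\Delta/2$. So (8) is at most $L^2/2+aK\Delta\le\Psi(a)$.

**Case 3** ($a>L$ and $a\ge T/2$). By (1), $J(v)\le T^2/2\le aT=\Psi(a)$. ∎

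### B. Bounding the First-Arrival Cost

The next lemma adapts the kernel and the convexity argument of Bansal et al. [10] to delays and to a limited number of rounds. It loses a constant factor on waiting time but nothing on distance.

**Lemma V.3.** *Let $C\subseteq V$ be nonempty, let $b\in\{2,3\}$, and let $K'\ge1$ satisfy $\min\{T,n\}\le2K'\Delta+1$. In time polynomial in the input and $K'$, one can find $s_0\in C$ and probability vectors $\pi_1,\dots,\pi_{K'}$ on $C$ with the following property. If $s_1,\dots,s_{K'}$ are independent and $\Pr(s_j=u)\ge\frac2b\pi_j(u)$, then*
$$\sum_v\mathbb E\min\Big\{T,\min_{0\le j\le K'}\big(j\Delta+\delta(s_j,v)\big)\Big\}\le\min_{s'\in C^{K'+1}}\sum_v\min\Big\{T,\min_{0\le j\le K'}\big(2bj\Delta+\delta(s'_j,v)\big)\Big\}.\tag{9}$$

*Proof.* For each $s_0\in C$, minimize $\sum_v\mathrm{val}(x;c_v,N_v)$ over fractional schedules $x_1,\dots,x_{K'}$ on $C$, where
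$$c_v(i,u)=2bi\Delta+\delta(u,v),\qquad N_v=\min\{T,\delta(s_0,v)\}.$$
Keep the best $s_0$ and $x$. Their value is at most the right side of (9). Let $\pi_j$ be the average of $x_1,\dots,x_{\lceil j/b\rceil}$.

Let $\Lambda_i(j)$ be the coefficient of $x_i$ in $\frac2b\sum_{l\le j}\pi_l$. Grouping rounds into blocks of $b$ gives
$$\Lambda_i(j)\ge\sum_{m=i}^{\lfloor j/b\rfloor}\frac2m\ge2\ln\frac{j+1}{bi}.$$
Thus $e^{-\Lambda_i(j)}\le\phi_i(j+1)$, where $\phi_i(y)=\min\{1,(bi/y)^2\}$.

Fix $v$ and its minimizer $z$ in (5), and put $z_0=1-\sum z_{iu}$. Let $X\le N_v$ be the random variable for $v$ on the left of (9). Put $j_u(a)=\min\{K',\lfloor(a-\delta_u)_+/\Delta\rfloor\}$. Independence and Jensen's inequality give
$$\Pr(X>a)\le\exp\Big(-\sum_{i,u}z_{iu}\Lambda_i(j_u(a))\Big)\le z_0+\sum_{i,u}z_{iu}\,\phi_i(j_u(a)+1).$$
Since $N_v-\delta_u\le2K'\Delta$ and $\phi_i$ is nonincreasing,
$$\int_0^{N_v}\phi_i(j_u(a)+1)\,da\le\delta_u+\Delta\Big(\int_0^{K'}\phi_i(y)\,dy+K'\phi_i(K')\Big).$$
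The bracket equals $2\min\{bi,K'\}$. Integrating the tail bound over $[0,N_v]$ gives $\mathbb EX\le\mathrm{val}(x;c_v,N_v)$. ∎

### C. Approximation Guarantee on Every Instance

If seeds are independent, each $\Pr(W_j(v)>a)$ is an explicit product, and only integers $a<n$ matter. So the expectation of (2), or of the left side of (9), is computable in polynomial time. Fixing the seeds one at a time by conditional expectations gives a deterministic schedule that is no worse. Every random choice below is removed in this way.

**Algorithm 2 (Mixed Seeding).** Return the best of the following schedules.

**Step 1.** Draw all $k$ seeds from $\bar x$.

**Step 2** (if $T\le2K\Delta+1$). Apply Lemma V.3 with $C=V$, $b=3$ and $K'=K$. Use its $s_0$, and draw $s_j$ from $\frac23\pi_j+\frac13\bar x$.

**Step 3** (if $T>2K\Delta+1$). Let $d=\min\{\mathrm{dist},T-1\}$, which is a metric. By the $(3+\varepsilon)$-approximation for metric $k$-median [13], find a set $C$ of at most $k$ nodes such that $\sum_vd(v,C)$ is at most 4 times its minimum. Apply Lemma V.3 with this $C$, $b=2$ and $K'=K+n$, and fix a sequence satisfying (9). Delete repeated nodes, and pad the result arbitrarily to length $k$.

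**Step 4** (if $k\ge n^2$). Apply Lemma V.3 with $C=V$, $b=2$ and $K'=n$ to choose $s_0,\dots,s_n$. Draw the later seeds from $\bar x$.

**Theorem V.4.** *Algorithm 2 runs in polynomial time and approximates the average AoI within*
$$\min\{2+4A_0/T,\ 6\}$$
*on every instance, and within 4 when $k\ge n^2$. On directed networks, with Step 3 omitted, the ratio is at most $2+4A_0/T$, and at most 4 when $k\ge n^2$.*

*Proof.* In Step 1, the seeds $(s_j,\dots,s_K)$ are distributed as $(s_0,\dots,s_{K-j})$. So $w(\sigma,v)$ stochastically dominates $\min\{T-\sigma,W_0(v)\}$, which is at least $(1-\sigma/T)W_0(v)$. Integrating gives $\mathbb EW_0(v)\le\frac2T\mathbb EJ(v)$. By Lemma V.2, the expectation of (2) is at most $2(1+2A_0/T)\sum_vJ^*(v)$.

In Step 2, Lemma V.2 with $q=1/3$ gives $\sum_v\mathbb EJ(v)\le6\sum_vJ^*(v)$. Taking $s'=s^*$ in (9) gives $\sum_v\mathbb EW_0(v)\le6\sum_vW_0^*(v)$.

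In Step 3 we have $L>T/2$, so (1) gives $J(v)\le4J^*(v)$ for every schedule. Deleting repetitions leaves at most $k$ nodes and delays no first occurrence. It therefore suffices to bound the right side of (9) by $6\sum_vW_0^*(v)$.

For $i\le K$, let $s_i'$ be a node of $C$ nearest to $s_i^*$ under $d$. Then $d(v,s_i')\le2d(v,s_i^*)+d(v,C)$. Let $X_v$ be the term of $v$ on the right of (9) for this $s'$, extended arbitrarily. Let $S^*$ be the set of optimal seeds. We claim that
$$X_v+4d(v,S^*)\le6W_0^*(v)+d(v,C).$$
If $W_0^*(v)=T$, the left side is at most $5T$. Otherwise $W_0^*(v)=i\Delta+1+\mathrm{dist}(s_i^*,v)$ for some $i$. The claim then follows from $X_v\le4i\Delta+1+d(v,s_i')$ and $d(v,S^*)\le d(v,s_i^*)$. Sum the claim over $v$ and use $\sum_vd(v,C)\le4\sum_vd(v,S^*)$.

In Step 4, only rounds before $n$ affect $W_0^*$, so (9) gives $\sum_v\mathbb EW_0(v)\le4\sum_vW_0^*(v)$. For $j>n$, the variable $W_j(v)$ is distributed as in Step 1. For $1\le j\le n$, it is at most $n$. Hence $\mathbb EJ(v)\le2\hat J(v)+n^2\Delta$. Finally, $n^2\Delta\le2K\Delta\le2J^*(v)$.

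Only Step 3 uses the symmetry of distances. ∎

The dependence on the network in [1, Theorem V.4] cannot be removed by a better analysis of that algorithm. Take a line with $n=m^3$, $k=T=m^2$ and $\Delta=A_0=1$. That algorithm seeds the $k$ middle nodes and reaches at most $3k$ users, so its average AoI is $\Omega(m^2)$. Cycling through $\lceil\sqrt n\,\rceil$ evenly spaced nodes gives $O(m^{3/2})$.

### D. A Ratio Below Two for Long Campaigns

Assume now that $T=k\Delta$, so $L=\Delta$. Independent sampling loses a factor close to 2 only for users whose useful seeds are nearby. Such users can instead share a center that is seeded at nearly regular intervals. We select the centers by the filtering method of facility location, with an averaged threshold as in Shmoys, Tardos and Aardal [14].

For each $v$, define
$$H_v=\min_{\rho\in\{1,\dots,n\}}\Big(2\rho+\frac\Delta{2\bar x(B(v,\rho))}\Big),$$
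and let $\rho_v$ attain the minimum. Let $R_v\in[\Delta,n+\Delta]$ solve $g(R_v)=\Delta$. Then $z_u=\bar x(u)(R_v-\delta_u)_+/\Delta$ is a probability vector. Put $D_v=\sum_uz_u\delta_u$.

**Lemma V.5.** $H_v\le R_v\ln2+4D_v$.

*Proof.* For $0<\tau\le1$, let $\rho(\tau)$ be the least radius with $z(B(v,\rho(\tau)))\ge\tau$. Since $z\le R_v\bar x/\Delta$, this ball has $\bar x$-mass at least $\Delta\tau/R_v$. Hence $H_v\le2\rho(\tau)+R_v/(2\tau)$. Average over $\tau\in[1/2,1]$ and use $\int_0^1\rho(\tau)\,d\tau=D_v$. ∎

**Algorithm 3 (Staggered Centers).**

**Step 1.** Scan the nodes by nondecreasing $H_v-\rho_v$. Make $v$ a center if $B(v,\rho_v)$ is disjoint from the balls of earlier centers. Give each center $c$ a frequency $f_c$ proportional to $\bar x(B(c,\rho_c))$, with $\sum_cf_c=1$.

**Step 2.** Take a prime $r\in(n,2n]$ and label the centers by distinct elements of $\mathbb F_r$. For each polynomial $\chi$ of degree at most 2 over $\mathbb F_r$, give $c$ events at the times $(l+\chi(c)/r)/f_c$ for $l\in\mathbb Z$, where $\chi(c)\in\{0,\dots,r-1\}$. Sort the events at nonnegative times and use the first $K$ centers in this list as $s_1,\dots,s_K$. Choose $s_0$ arbitrarily.

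**Step 3.** Return the best of these $r^3$ schedules and the output of Algorithm 2.

**Theorem V.6.** *If $T=k\Delta$, Algorithm 3 runs in polynomial time and approximates the average AoI within*
$$\frac8{5-\ln2}+O\Big(\frac{n(n+A_0)}k\Big),$$
*where the implied constant is absolute.*

*Proof.* Fix $v$. Lemma V.1 with $a=R_v$ gives
$$\hat J(v)\ge K\Delta\,\frac{R_v+D_v}2-O(n^2\Delta^2).\tag{10}$$
For independent draws from $\bar x$, take $q=1$ and $a=R_v\ge L$ in (7). Then every $e_i\le0$, and (8) gives
$$\mathbb EJ(v)\le K\Delta\Big(R_v-\frac\Delta2\Big)+\frac{\Delta^2}2.\tag{11}$$

Next consider the schedules of Step 2. Let $c$ be a center, scanned no later than $v$, whose ball meets that of $v$. Put $p=1/f_c$. The balls of the centers are disjoint, so $f_c\ge\bar x(B(c,\rho_c))$. Therefore
$$\delta(c,v)+\frac{\Delta p}2\le\rho_v+(H_c-\rho_c)\le H_v.\tag{12}$$
Taking $\rho=n$ shows that $H_v\le2n+\Delta/2$, so $p\le4n+1$.

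Choose $\chi$ uniformly at random. The values $\chi(c')$ are then uniform and three-wise independent. Condition on $\chi(c)$, and fix the closed interval between two consecutive events of $c$. The number of events of another center $c'$ in it has mean at most $pf_{c'}+1/r$. This number takes at most two adjacent integer values, so its variance is at most its mean. By pairwise independence, the total number $X$ of other events in the interval satisfies
$$\mathrm{Var}\,X\le\mathbb EX\le p-1+n/r\le p.$$
Thus $\mathbb E[X(X+1)/2]\le p(p/2+1)$.

Let $\nu(j)\ge j$ be the next position of $c$ in the infinite sorted list. The first $K$ events occur by time $K+n$, so they are covered by at most $(K+n)/p+2$ such intervals. Each interval contributes at most $X(X+1)/2$ to $\sum_j(\nu(j)-j)$. Hence
$$\mathbb E\sum_{j=1}^K(\nu(j)-j)\le(K+n+2p)\Big(\frac p2+1\Big)=K\Big(\frac p2+1\Big)+O(n^2).$$
Moreover, $W_j(v)\le(\nu(j)-j)\Delta+\delta(c,v)$. This also holds when $\nu(j)>K$, since $T=(K+1)\Delta$. Now (1) and (12) give
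$$\mathbb EJ(v)\le K\Delta\Big(H_v+\frac{3\Delta}2\Big)+O(n^2\Delta^2).\tag{13}$$

Put $\theta=1/(5-\ln2)<1/4$. Weight (11) by $1-\theta$ and (13) by $\theta$. By Lemma V.5,
$$(1-\theta)\Big(R_v-\frac\Delta2\Big)+\theta\Big(H_v+\frac{3\Delta}2\Big)\le4\theta(R_v+D_v).$$
The returned schedule costs at most the same weighted average of the two expected total costs. By (10) and $W_0\le n$, its value of (2) is at most
$$8\theta\sum_v\hat J(v)+n\cdot O(n^2\Delta^2+nA_0).$$
The optimal value of (2) is at least $\sum_v\hat J(v)$ and at least $nK\Delta^2/2$. ∎

## VI. Concluding Remarks

Both seeding problems of Li and Duan admit constant-factor approximations on every connected undirected network, and neither has an approximation scheme unless P = NP. For the average AoI in long campaigns with bounded initial age, the approximation threshold is exactly 2 on strongly connected directed networks. On undirected networks it lies between 1.145 and 1.858. We have not determined the undirected thresholds for either objective.

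## Appendix: Proof of Theorem III.2

We use two published results. For every $\eta>0$, it is NP-hard to approximate set cover on $N$ elements within $(1-\eta)\ln N$ [15]. It is also NP-hard to approximate min-sum set cover within $4-\eta$ [9]. The latter problem asks for an order of the sets minimizing the mean of $\mathrm{pos}(e)$, the position of the first set containing element $e$.

In each reduction, $T=k\Delta$, and $k$ is a sufficiently large polynomial chosen after the network. In particular, we may require $k\ge n^3$.

### A. Proof of Part 1

We use Martinsson's graph [6, Proposition 1.2]. By the standard reduction from set cover, dominating set on connected graphs has no constant-factor approximation unless P = NP. Given such a graph, guess its domination number $\kappa$ and put $r=\lceil\kappa/\varepsilon\rceil$. Replace each edge by a path of length $2r$, and attach a pendant path of length $r$ to each original vertex. Take $A_0=\Delta=1$.

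A minimum dominating set covers the new network within distance $3r$. Cycling through it gives peak AoI at most $3r+\kappa+1$. For small $\varepsilon$, a ratio below $5/3$ therefore yields a schedule with peak below $5r$.

In that schedule, every pendant tip is at distance less than $5r$ from one of the first $5r$ seeds. Replace each of these seeds by the one or two original vertices at the ends of its path. The result is a dominating set of size at most $10r=O(\kappa/\varepsilon)$, a contradiction. ∎

### B. Proof of Parts 2 and 3

We first use the iteration of Guha and Khuller [16]. Fix $C\ge1$ and $\varepsilon>0$, and consider a set system covered by $\kappa$ sets. Call a list of $\ell\le C\kappa$ sets *good* if it leaves less than a fraction $e^{-\ell/\kappa}-\varepsilon$ of the elements uncovered. This fraction is at most $\exp(-(1+\varepsilon/C)\ell/\kappa)$.

Suppose good lists could always be found in polynomial time once $\kappa$ exceeds a constant. Guess the optimal cover size $\kappa$, handling small values by enumeration, and repeatedly find a good list for the uncovered elements. This gives a cover of size at most $\kappa\ln N/(1+\varepsilon/C)+C\kappa$, so P = NP by [15]. We show that an AoI algorithm beating the stated ratios finds good lists.

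Discard empty sets. Build a network with one node per set, a hub, and *clients* representing the elements.

- *Undirected network* ($r=2\kappa$, $Z=4\kappa$, $C=2$). Each element has $\mu$ copies, and each copy has $\mu'$ pendant clients. Each set node is joined by separate paths of length $r$ to the hub and to every copy of its elements.
- *Directed network* ($r=0$, $Z=C\kappa$ with $C$ an integer). Each element has $\mu$ clients. Each set node has arcs to the clients of its elements, and each client has an arc to the hub. The hub has a separate directed path of length $Z$ to each set node.

For sufficiently large polynomial $\mu$ and $\mu'$, both networks have the following properties.

1. For each node $u$, some set $S(u)$ contains the elements of all clients at distance less than $Z$ from $u$.
2. At most a fraction $\varepsilon/Z$ of the clients are at distance less than $r$ from any one node.
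3. Each set node reaches the clients of its elements within distance $r+1$.
4. The diameter is $O(Z)$, and at most a fraction $1/Z$ of the nodes are not clients.

For property 1, let $S(u)$ be the set of a path on which $u$ lies. If $u$ is a client, take any set containing its element. Reaching a client outside $S(u)$ then requires two full paths of length $r$ in the undirected network, or one of length $Z$ in the directed network. Property 2 holds because a node is at distance less than $r$ from at most one copy.

Take $A_0=\Delta=1$, and let $k\ge Z^2$ be a multiple of $\kappa$. By (1) and (2), $A^{\rm avg}$ is $1/2$ plus the mean of $W_j(v)$ over all $v$ and $0\le j\le K$. Cycling through a cover gives
$$A^{\rm avg}_{\rm OPT}\le r+\kappa/2+O(1).\tag{14}$$

Now suppose that a schedule contains no good list of the form $S(s_j),\dots,S(s_{j+\ell-1})$. Fix $j\le k-Z$ and an integer $0\le a<Z$. A client with $W_j\le a$ is either at distance less than $r$ from one of $s_j,\dots,s_{j+a-1}$, or its element lies in some $S(s_i)$ with $j\le i<j+a-r$. So at least a fraction $e^{-(a-r)_+/\kappa}-2\varepsilon$ of the clients have $W_j>a$. Sum over $a$ and average over $j$. The non-clients and the last $Z$ indices cost only $O(1)$, so
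$$A^{\rm avg}\ge r+\kappa\big(1-e^{-(Z-r)/\kappa}\big)-2\varepsilon Z-O(1).\tag{15}$$

As $\kappa$ grows, the ratio of (15) to (14) tends to $\frac25(3-e^{-2}-8\varepsilon)$ in the undirected network. It tends to $2(1-e^{-C}-2\varepsilon C)$ in the directed network, where we choose $C$ large. For small $\varepsilon$, the output of any algorithm with a better constant ratio must contain a good list, which we find by inspection. ∎

### C. Proof of Part 4

Given a min-sum set cover instance with $m$ sets, build the directed network above with $Z=2m$. Take $\Delta=2$ and $A_0=\lceil T^2/\varepsilon\rceil$. By (1) and (2), $TA^{\rm avg}/A_0$ is within $\varepsilon$ of the mean of $W_0$.

Seeding the sets in a given order gives $W_0\le2\,\mathrm{pos}(e)$ for every client of $e$. Conversely, from any schedule form the order $S(s_0),\dots,S(s_{m-1})$, deleting repetitions and appending the missing sets. Consider a client of $e$ that is not among the first $m$ seeds. Either its $W_0$ is at least $2m$, or it is first reached by some $s_i$ with $i<m$ and $e\in S(s_i)$, in which case $W_0\ge2i+2$. In both cases $W_0\ge2\,\mathrm{pos}(e)$.

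The diameter is $O(m)$. So for large polynomial $\mu$, the non-clients and the first $m$ seeds change these means by at most $\varepsilon$. Since $\mathrm{pos}(e)\ge1$, a constant ratio below 4 for the average AoI gives a constant ratio below 4 for min-sum set cover. By [9], this implies P = NP. ∎
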